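\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corol}{Corollary}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\x}{\bm x}
\newcommand{\y}{\bm y}
\newcommand{\g}{\bm g}
\newcommand{\p}{\bm p}
\newcommand{\rr}{\bm r}
\newcommand{\uu}{\bm u}
\newcommand{\dd}{\bm d}
\newcommand{\dg}{\bm\delta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\proj}[1]{\mathrm{proj}_{\Omega}\left[#1\right]}
\newcommand{\Ly}{\mathcal{L}}
\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks

\begin{document}

\title{The price of a single step size in projected gradient-tracking: a cube-root law for one cluster and two graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
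\maketitle

\begin{abstract}
Projected gradient-tracking for multi-cluster games mixes decisions and gradient estimates over two different graphs, and it drops the second step size used by earlier projected tracking methods. We ask what this simplification costs. We treat a single cluster, whose agents minimize the average of convex $L$-smooth costs over a common convex set. Let the decision weights be symmetric and positive semidefinite with spectral gap $b$, and let the tracker weights have gap $a\ge b$. We prove convergence for all step sizes up to $(a^2b)^{1/3}/(40L)$. This order is sharp whenever the two weight matrices share a slowest mode of constant modulus, as happens on rings: a constant multiple of the bound produces periodic orbits for quadratic costs on a polytope. On such networks, the best worst-case number of iterations per digit for condition number $\kappa$ is of order $\kappa/(a^2b)^{1/3}+1/b$. A second step size lowers it to $O(\kappa/a+1/b)$ without additional communication.
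\end{abstract}

\section{Introduction}
\IEEEPARstart{G}{radient}-tracking allows a network of agents to minimize a sum of private costs with a constant step size \cite{Qu2018,Pu2021}. In applications such as the dispatch of generators and batteries in a microgrid, the decision must also satisfy constraints, and it is natural to project each update. Zimmermann, Tatarenko, Willert and Adamy \cite{Zimmermann2022} proposed such a method for multi-cluster games. Two of its features matter here. First, it uses two graphs: decisions are mixed with a matrix $W$ and gradient estimates with a matrix $V$. Second, it has a single step size, whereas the earlier method \cite{Dong2020} uses another one to blend the projected point with the consensus point. In \cite{Zimmermann2022} this is presented as an advantage already for a single cluster, that is, for cooperative optimization.

These features lead to a question. Suppose that the gradient estimates mix much faster than the decisions, for instance because they are averaged by a coordinator or exchanged several times per iteration. \emph{How much larger may the step size become, and is anything lost by having only one?} We answer this for a single cluster. Write $b$ and $a\ge b$ for the spectral gaps of $W$ and $V$. Without constraints, a step size of order $a/L$ is safe. With constraints and one step size, the safe order is $(a^2b)^{1/3}/L$. A second step size restores $a/L$.

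Most of what is known about the influence of the network concerns unconstrained problems. For $V=W$, step sizes proportional to the spectral gap are justified in \cite{Koloskova2021}. Worst-case rates and the spectral dependence of the stochastic method are studied in the recent works \cite{Tian2026} and \cite{Alghunaim2026}. Different matrices for decisions and trackers are allowed in \cite{Pu2021,Berahas2023}, which give sufficient conditions on the step size.

For constrained problems, a second step size is the rule. Besides \cite{Dong2020}, it appears in NEXT \cite{DiLorenzo2016}, in SONATA \cite{Sun2022} and in projected push-pull \cite{Akgun2024}. Constrained multi-cluster games on directed graphs are treated in \cite{Nguyen2024}. For the single step size, the condition in \cite[Proposition~2]{Zimmermann2022} allows at most the order $\mu b/(NL^2)$, whatever the value of $a$, where $\mu$ is the monotonicity constant and $N$ the number of agents. We know of no result for a projected method that identifies the joint effect of the two gaps. There are also primal-dual methods that place the projection differently and admit network-independent step sizes \cite{Alghunaim2021,Xu2021}. Our lower bounds concern the iteration of \cite{Zimmermann2022} and do not apply to those methods.

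We borrow two tools. Our Lyapunov function contains the regularized gap function of Fukushima \cite{Fukushima1992}, evaluated at the network averages with a step that can be much longer than the one the agents take. Our counterexample follows the strategy of Goujaud, Dieuleveut and Taylor \cite{Goujaud2023a,Goujaud2023b}, who prescribe a cycle, for instance on the roots of unity, and then construct a problem that produces it.

For one cluster with convex $L$-smooth local costs, symmetric positive semidefinite $W$ and $b\le a$, the contributions are the following.
\begin{enumerate}
\item The method of \cite{Zimmermann2022} converges for all step sizes up to $(a^2b)^{1/3}/(40L)$, and linearly if the average cost is strongly convex. The bound involves neither $N$ nor the condition number $\kappa$ (Theorem~\ref{thm:conv}).
\item If $W$ and $V$ share a slowest mode of constant modulus (Assumption~\ref{as:mode}), this bound is sharp up to an absolute constant. On such networks the best worst-case number of iterations per digit is $\Theta(\kappa/(a^2b)^{1/3}+1/b)$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:price}).
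\item With a second step size equal to $b$, this number is $O(\kappa/a+1/b)$. On the same networks, dropping the second step size therefore costs a factor of order at least $(a/b)^{1/3}$ when $\kappa\ge a/b$ (Corollary~\ref{cor:price}).
\end{enumerate}
The first statement fails for two competing clusters, see Remark~\ref{rem:games}.

Sections~\ref{sec:not}--\ref{sec:alg} introduce the notation, the problem and the algorithm. Section~\ref{sec:conv} proves convergence. Section~\ref{sec:lower} gives the lower bounds and applies the results to rings, and Section~\ref{sec:concl} concludes. Lemmas and propositions are proved in the Appendix.

\section{Notations}\label{sec:not}
The Euclidean norm is $|\cdot|$. Bold symbols denote stacked vectors $\bm v=(v_1,\dots,v_N)$ with $v_i\in\R^n$, for which we use
\[
\ip{\bm v}{\bm w}=\frac1N\sum_{i=1}^N v_i^Tw_i,\qquad \|\bm v\|^2=\ip{\bm v}{\bm v}.
\]
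A vector in $\R^n$ is identified with the stack of its $N$ copies, which preserves inner products. The average of $\bm v$ is $\bar v=\frac1N\sum_iv_i$ and its disagreement is $\tilde{\bm v}=\bm v-\bar v$. Thus $\ip{\bm v}{\bm w}=\ip{\bar v}{\bar w}+\ip{\tilde{\bm v}}{\tilde{\bm w}}$. An $N\times N$ matrix acts on stacked vectors blockwise, and $J=\frac1N\bm 1\bm 1^T$. A superscript $+$ denotes the value at the next iteration.

A function is $L$-smooth if its gradient is $L$-Lipschitz. A convex $L$-smooth function $f$ on $\R^n$ satisfies
\begin{equation}\label{eq:coco}
\ip{\nabla f(x)-\nabla f(x')}{x-x'}\ge\tfrac1L|\nabla f(x)-\nabla f(x')|^2
\end{equation}
for all $x,x'$ \cite[Theorem~2.1.5]{Nesterov2004}.

\section{Problem Formulation}
\subsection{Cooperative problem}
With a single cluster, the game of \cite{Zimmermann2022} reduces to
\begin{equation}\label{eq:problem}
\min_{x\in\Omega}F(x),\qquad F(x)=\frac1N\sum_{i=1}^Nf_i(x).
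\end{equation}
\begin{assum}\label{as:cost}
The set $\Omega\subseteq\R^n$ is closed and convex. Each $f_i:\R^n\to\R$ is convex and $L$-smooth. The average $F$ is $\mu$-strongly convex for some $\mu\in[0,L]$, and \eqref{eq:problem} has a solution $x^*$.
\end{assum}
If $\mu>0$, we put $\kappa=L/\mu$.

\subsection{Distributed setting}
Agent $i$ knows $f_i$ and $\Omega$. It exchanges decisions with weights $W=(w_{ij})$ and gradient estimates with weights $V=(v_{ij})$.
\begin{assum}\label{as:graphs}
Both matrices are nonnegative and doubly stochastic, and $W$ is symmetric and positive semidefinite. For some $0<b\le a\le1$, the spectral norms of $W-J$ and $V-J$ are at most $1-b$ and $1-a$, respectively.
\end{assum}
Any symmetric doubly stochastic $W$ becomes positive semidefinite when replaced by $(I+W)/2$. Throughout, we write
\[
s=(a^2b)^{1/3},\qquad\text{so that}\quad b\le s\le a .
\]
The next assumption is used only for the lower bounds.
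\begin{assum}\label{as:mode}
There are unit vectors $\phi_1,\dots,\phi_N$ in some $\R^m$ such that, for all $i$,
\[
\sum_jw_{ij}\phi_j=(1-b)\phi_i,\qquad\sum_jv_{ij}\phi_j=(1-a)\phi_i .
\]
\end{assum}
Summing over $i$ shows that $\sum_i\phi_i=0$.
\begin{remark}
Every pair $b\le a$ occurs in Assumption~\ref{as:mode}. Take two agents, $\phi_1=1$, $\phi_2=-1$, $W=(1-b)I+bJ$ and $V=(1-a)I+aJ$. The assumption also holds, with the exact gaps, if $W$ is invariant under a transitive group of permutations of the agents and $V$ is $J$ or a power of $W$. Indeed, the projector onto the slowest eigenspace of $W$ in $\bm 1^\perp$ then has a constant diagonal. Hence a matrix whose columns are an orthonormal basis of that space has rows of equal length. This covers rings, tori and hypercubes with uniform weights.
\end{remark}

\section{Algorithm}\label{sec:alg}
We analyze one and two step sizes together. Let $\alpha>0$ and $\gamma\in(0,1]$. Starting from $x_i(0)\in\Omega$ and $y_i(0)=\nabla f_i(x_i(0))$, agent $i$ computes
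\begin{subequations}\label{alg}
\begin{align}
\hat x_i&=\textstyle\sum_jw_{ij}x_j,\\
p_i&=\proj{\hat x_i-(\alpha/\gamma)\,y_i},\\
x_i^+&=(1-\gamma)\hat x_i+\gamma p_i,\\
y_i^+&=\textstyle\sum_jv_{ij}y_j+\nabla f_i(x_i^+)-\nabla f_i(x_i).\label{alg:y}
\end{align}
\end{subequations}
For $\gamma=1$ this is the algorithm of \cite{Zimmermann2022} with one cluster. A value $\gamma<1$ is a second step size in the spirit of \cite{Dong2020,DiLorenzo2016}. The scaling is chosen so that $x_i^+=\hat x_i-\alpha y_i$ for every $\gamma$ when $\Omega=\R^n$. Thus $\alpha$ has the same meaning in both methods, and $\gamma$ affects only the treatment of the constraint.

All $x_i$ and $\hat x_i$ stay in $\Omega$. With $g_i=\nabla f_i(x_i)$, averaging \eqref{alg:y} gives the usual tracking identity $\bar y=\bar g$.

\begin{definition}
Fix $W$, $V$ and $0<\mu\le L$. An \emph{instance} consists of a problem satisfying Assumption~\ref{as:cost} and feasible initial points. Its convergence factor is $\varrho=\limsup_k\|\x(k)-x^*\|^{1/k}$. The \emph{time constant} of \eqref{alg} is
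\[
T(\gamma)=\inf_{\alpha>0}\ \sup_{\text{instances}}\ \frac1{1-\varrho},
\]
where the fraction is read as $\infty$ if $\varrho\ge1$.
\end{definition}
The time constant measures the asymptotic worst-case number of iterations per digit of accuracy, when $\alpha$ is tuned with knowledge of $W$, $V$, $\mu$ and $L$.

\section{Proving Convergence}\label{sec:conv}
Put
\[
\ell=\alpha L,\qquad\Lambda=40\ell,\qquad\lambda=\min\{\gamma,\Lambda\}.
\]
Our condition on the step sizes is
\begin{equation}\label{eq:cond}
\Lambda\le a\qquad\text{and}\qquad\Lambda^2\lambda\le a^2b .
\end{equation}
For $\gamma=1$ it reads $\alpha\le s/(40L)$, and for $\gamma=b$ it reads $\alpha\le a/(40L)$.

Multiplying all $f_i$ and $y_i$ by $\alpha$ turns \eqref{alg} into the same iteration with step size one. \emph{All auxiliary quantities in this section refer to this rescaled problem}, whose costs are $\ell$-smooth and whose average cost is $\alpha\mu$-strongly convex. Define
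\begin{align*}
\rr&=\gamma(\hat\x-\p),&\uu&=\rr-\y,\\
\dd&=\x^+-\x,&\dg&=\g^+-\g .
\end{align*}
Then $\x^+=W\x-\rr$, and $u_i$ is normal to $\Omega$ at $p_i$:
\begin{equation}\label{eq:normal}
\ip{u_i}{p_i-q}\ge0\qquad\text{for all }q\in\Omega .
\end{equation}
We measure the errors by
\[
X=\|\tilde\x\|^2,\qquad E=\ip{\x}{(I-W)\x},\qquad Y=\|\tilde\y\|^2,
\]
and the effect of the projection by
\[
\Gamma=\ip{\tilde\uu}{\tilde\p},\qquad R=\Gamma+\|\tilde\uu\|^2/\gamma .
\]
Taking $q=\bar p$ in \eqref{eq:normal} shows that $\Gamma\ge0$.

\begin{lemma}\label{lem:basic}
Under Assumptions~\ref{as:cost} and \ref{as:graphs},
\begin{align}
X^+-X&\le-bX-R+(1/\gamma+1/b)Y,\label{eq:X}\\
3(E^+-E)+\|\tilde\dd\|^2&\le-bE+10\|\tilde\uu\|^2+10Y,\label{eq:E}\\
Y^+-Y&\le-aY+\|\dg\|^2/a.\label{eq:Y}
\end{align}
\end{lemma}

The term $R$ in \eqref{eq:X} says that a common constraint pushes the agents together. An argument based on nonexpansiveness alone discards this term. We use it to control the gradient increments $\dg$, which drive the tracking error. To do so, we compare the agents with a virtual central agent that takes a projected step of length $1/\lambda$ from the averages:
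\[
z=\proj{\bar x-\bar y/\lambda},\quad\zeta=\lambda(\bar x-z),\quad u^\circ=\zeta-\bar y .
\]
For $\gamma=1$ and under \eqref{eq:cond}, this step has length $1/(40L)$ in the original scaling, however small $\alpha$ is. The vector $u^\circ$ is normal to $\Omega$ at $z$. Put
\begin{gather*}
K=-\ip{u^\circ}{\zeta},\qquad e=\zeta-\bar r=u^\circ-\bar u,\\
Z=\|\uu-u^\circ\|^2=|e|^2+\|\tilde\uu\|^2 .
\end{gather*}
We have $K\ge0$ because $\bar x\in\Omega$. The following geometric inequality is the main step.

\begin{lemma}\label{lem:key}
Under Assumptions~\ref{as:cost} and \ref{as:graphs},
\[
\ip{u^\circ}{\bar r}\le-K-\frac{\Lambda}{2\lambda}Z+\Lambda R+\frac Y2 .
\]
\end{lemma}

Its left side appears in the increment of the regularized gap function \cite{Fukushima1992}
\begin{equation}\label{eq:G}
G=\max_{q\in\Omega}\Big\{\ip{\bar y}{\bar x-q}-\frac\lambda2|\bar x-q|^2\Big\}=\frac K\lambda+\frac{|\zeta|^2}{2\lambda},
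\end{equation}
where the maximum is attained at $q=z$. We combine $G$ with the three errors in
\[
\Phi=G+\frac{3\ell}{\lambda}E+2\Lambda X+\frac{a}{4\ell\lambda}Y .
\]
To measure optimality, let $\hat F=F(\bar x)-F(x^*)\ge0$ and
\begin{align*}
h&=\frac1N\sum_if_i(x_i)-\ip{\g}{\tilde\x}-F(x^*),\\
\Psi&=\tfrac12|\bar x-x^*|^2+h/\gamma .
\end{align*}
Thus $h+F(x^*)$ is the average of the agents' linear models at $\bar x$. Convexity and smoothness give
\begin{equation}\label{eq:h}
\hat F-\tfrac\ell2X\le h\le\hat F,\qquad h\le\ip{\bar y}{\bar x-x^*}.
\end{equation}

\begin{prop}\label{prop:descent}
Let Assumptions~\ref{as:cost} and \ref{as:graphs} and condition \eqref{eq:cond} hold. Put $\theta=\min\{b,\lambda\}$ and
\[
D=K+\frac Z4+\Lambda R+\frac{\|\dg\|^2}{4\ell\lambda}+\frac{\ell b}{\lambda}E+2\Lambda bX+\frac{a^2Y}{8\ell\lambda}.
\]
Then
\begin{align}
\Phi^+-\Phi&\le-D,\label{eq:Phi}\\
\theta(\Psi^+-\Psi)&\le D-\theta\hat F-\theta|\bar r|^2/(4\gamma).\label{eq:Psi}
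\end{align}
\end{prop}

\begin{theorem}\label{thm:conv}
Let Assumptions~\ref{as:cost} and \ref{as:graphs} and condition \eqref{eq:cond} hold. Then all $x_i(k)$ generated by \eqref{alg} converge to one solution of \eqref{eq:problem}. If $\mu>0$, then
\[
\|\x(k)-x^*\|^2\le C_0(1-\rho/8)^k,\quad\rho=\min\{\alpha\mu,b,\gamma\},
\]
where $C_0=4\Phi(0)/\theta+2\Psi(0)$.
\end{theorem}
\begin{IEEEproof}
Let $\Ly=2\Phi+\theta\Psi$. By Proposition~\ref{prop:descent},
\[
\Ly^+\le\Ly-S,\qquad S=D+\theta\hat F+\theta|\bar r|^2/(4\gamma).
\]
Since $\theta\le\min\{\gamma,\Lambda\}$, \eqref{eq:h} gives
\begin{equation}\label{eq:coercive}
\Ly\ge\big(4\Lambda-\tfrac\ell2\big)X+\tfrac\theta2|\bar x-x^*|^2\ge\tfrac\theta2\|\x-x^*\|^2 .
\end{equation}
Hence $\Ly$ converges, the iterates are bounded and $S\to0$. In particular $X\to0$ and $\hat F\to0$, so every limit point of $\bar x$ is a solution. Let $x'$ and $x''$ be two limit points. The functions $\Ly$ built with $x^*=x'$ and with $x^*=x''$ differ by $\frac\theta2(|\bar x-x'|^2-|\bar x-x''|^2)$. This difference converges and has both limit points $\pm\frac\theta2|x'-x''|^2$. Thus $x'=x''$.

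Now let $\mu>0$. We first bound $|\zeta|$. If $\lambda=\gamma$, then $\zeta=e+\bar r$ gives
\begin{equation}\label{eq:zeta1}
\theta|\zeta|^2/\lambda\le2Z+2\theta|\bar r|^2/\gamma .
\end{equation}
If $\lambda=\Lambda$, smoothness of each $f_i$ between $x_i$ and $z$ gives
\[
0\le F(z)-F(x^*)\le h-\frac{\ip{\bar y}{\zeta}}{\lambda}+\frac\ell2\Big(\frac{|\zeta|^2}{\lambda^2}+X\Big).
\]
Here $\ip{\bar y}{\zeta}=|\zeta|^2+K$ and $\ell\le\lambda$, so
\begin{equation}\label{eq:zeta2}
\theta|\zeta|^2/\lambda\le2\theta\hat F+\ell bX .
\end{equation}
We have $\rho\le\theta\le a$, because $\alpha\mu\le\Lambda$ and $b\le a$. Strong convexity and optimality of $x^*$ give $\frac{\alpha\mu}2|\bar x-x^*|^2\le\hat F$, and so $\rho\Psi\le2\hat F$. With \eqref{eq:G} we obtain
\[
\rho\Ly\le2K+\frac{\theta|\zeta|^2}\lambda+\frac{6\ell b}{\lambda}E+4\Lambda bX+\frac{a^2Y}{2\ell\lambda}+2\theta\hat F .
\]
Inserting \eqref{eq:zeta1} or \eqref{eq:zeta2} and comparing term by term yields $\rho\Ly\le8S$. Hence $\Ly^+\le(1-\rho/8)\Ly$, and \eqref{eq:coercive} completes the proof.
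\end{IEEEproof}

\begin{remark}
The exponent can be read off from the weights. Up to constants, the gap function dissipates $\|\dg\|^2/(\ell\lambda)$. The tracking error $Y$ is on average at most $\|\dg\|^2/a^2$, and the consensus step charges $\ell/b$ for it. The balance is $\ell^2\lambda\lesssim a^2b$. Lemma~\ref{lem:key} allows $\lambda$ to be of order $\ell$ even when $\gamma=1$, which gives the cube root. A second step size allows the smaller value $\lambda=b$.
\end{remark}

\section{Lower Bounds and Examples}\label{sec:lower}
\subsection{A periodic orbit}
From now on the costs are in their original scaling. In the following example the agents travel along the boundary of a polytope and never agree.

\begin{prop}\label{prop:cycle}
Let Assumptions~\ref{as:graphs} and \ref{as:mode} hold, and let $\gamma=1$, $\alpha>0$ and $\varepsilon\ge320s$. There are a polytope $\Omega\subset\R^{2m+2}$, quadratic costs with
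\begin{equation}\label{eq:hess}
\frac{a\varepsilon^2}{260(a+\varepsilon)^2}\,I\preceq\alpha\nabla^2f_i\preceq13\varepsilon I,
\end{equation}
and feasible initial points for which the iterates of \eqref{alg} are periodic and keep a constant positive distance from $x^*$.
\end{prop}

\subsection{The cost of dropping the second step size}
\begin{theorem}\label{thm:lower}
Let Assumptions~\ref{as:graphs} and \ref{as:mode} hold, and let $\gamma=1$.
\begin{enumerate}
\item[a)] For every $\alpha\ge4160\,s/L$, the iterates of \eqref{alg} fail to converge for some strongly convex $L$-smooth quadratic costs, some polytope and some feasible initial points.
\item[b)] For all $0<\mu\le L$ and every $\alpha>0$, there is an instance with $\mu$-strongly convex $L$-smooth quadratic local costs on a polytope for which
\[
\varrho\ge1-4160\min\{s/\kappa,\,b\}.
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
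Part a) is Proposition~\ref{prop:cycle} with $\varepsilon=320s$.

For b), consider the polynomial $\eta^2-(a+b+\alpha L)\eta+ab$. It is positive at $0$ and negative at $b$, and its larger root is at least $\alpha L/2$. Its smaller root $\eta$ therefore satisfies
\begin{equation}\label{eq:eta}
0<\eta<b,\qquad\eta\le2ab/(\alpha L).
\end{equation}
Take $\Omega=[-1,1]^m$ and
\[
f_i(x)=\tfrac L2|x|^2+\big((\eta-b)/\alpha-L\big)\phi_i^Tx .
\]
Then $x^*=0$. The sequences $x_i(k)=(1-\eta)^k\phi_i$ and $y_i(k)=(\eta-b)x_i(k)/\alpha$ satisfy \eqref{alg} and its initialization. This instance has $\varrho=1-\eta>1-b$. It remains to find an instance with $\varrho\ge1-4160s/\kappa$. There are four cases.

If $\kappa\le43a/s$, then $\eta<b\le s^2/a\le43s/\kappa$, so the same instance serves.

If $\alpha\mu>a/1040$, it serves again, since \eqref{eq:eta} gives $\eta\le2080b/\kappa\le2080s/\kappa$.

If $\alpha L\le4160s$, take $f_i(x)=\frac\mu2x^2$ on $[-1,1]$ and $x_i(0)=1$. Then $\varrho\ge1-\alpha\mu\ge1-4160s/\kappa$.

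If none of these holds, apply Proposition~\ref{prop:cycle} with
\[
\varepsilon=\min\{\alpha L/13,\ \max\{a,320s\}\}\ge320s .
\]
The costs are $L$-smooth. If $\varepsilon\ge a$, the lower bound in \eqref{eq:hess} is at least $a/1040\ge\alpha\mu$. If $\varepsilon<a$, it is at least $\varepsilon^2/(1040a)$. In that case $\varepsilon=\alpha L/13$, so
\[
\alpha\mu=\frac{13\varepsilon}{\kappa}\le\frac{13\varepsilon s}{43a}\le\frac{13\varepsilon^2}{43\cdot320\,a}\le\frac{\varepsilon^2}{1040a}.
\]
Hence the costs are $\mu$-strongly convex, and $\varrho=1$.
\end{IEEEproof}

\begin{corol}\label{cor:price}
Under Assumption~\ref{as:graphs},
\[
T(1)\le640\max\Big\{\frac\kappa s,\frac1b\Big\},\quad T(b)\le640\max\Big\{\frac\kappa a,\frac1b\Big\}.
\]
If Assumption~\ref{as:mode} holds as well, then
\[
T(1)\ge\frac1{4160}\max\Big\{\frac\kappa s,\frac1b\Big\}.
\]
In that case $T(1)/T(b)\ge c\,(a/b)^{1/3}$ for all $\kappa\ge a/b$, with an absolute constant $c>0$.
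\end{corol}
\begin{IEEEproof}
Theorem~\ref{thm:conv} gives $\varrho\le1-\rho/16$. Apply it with $\gamma=1$, $\alpha=s/(40L)$ and with $\gamma=b$, $\alpha=a/(40L)$. The lower bound is Theorem~\ref{thm:lower}~b), and $a/s=(a/b)^{1/3}$.
\end{IEEEproof}
We have not tried to optimize the constants.

\begin{remark}
The loss is caused by the projection. If $\Omega=\R^n$, the iterates do not depend on $\gamma$, so Theorem~\ref{thm:conv} with $\gamma=b$ covers all $\alpha\le a/(40L)$. In the example of Proposition~\ref{prop:cycle}, the solution $x^*$ is also the unconstrained minimizer. For $4160s\le\alpha L\le a/40$, adding a constraint that leaves the solution unchanged thus turns a convergent run into a periodic one.
\end{remark}

\begin{remark}\label{rem:games}
With competing clusters, fast trackers give no such gain. Take two clusters with one agent each, so that the trackers are exact. Let $W=(1-b)I+bJ$, and let the game mapping be $\mu(x^1+3x^2,\;x^2-3x^1)$, where $x^1,x^2\in[-1,1]$ are the two decisions. Its Lipschitz constant is $L=\sqrt{10}\mu$. For $\alpha=b/\mu$, the linearization of the iteration of \cite{Zimmermann2022} at the equilibrium has the eigenvalues $1+b\sigma$ with $2\sigma^2+4\sigma+1\pm3\mathrm i=0$. The root $\sigma=-1+\sqrt{(1+3\mathrm i)/2}$ has positive real part. So the equilibrium is unstable already at $\alpha=\sqrt{10}\,b/L$.
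\end{remark}

\subsection{Application to ring networks}
Let $N\ge3$ agents form a ring, with weight $1/2$ on their own decision and $1/4$ on each neighbor. Then $b=\sin^2(\pi/N)$. Suppose that the trackers are exchanged $t$ times per iteration, so that $V=W^t$ and $a=1-(1-b)^t$, or that they are averaged exactly, so that $V=J$ and $a=1$. In both cases Assumption~\ref{as:mode} holds with $\phi_j=(\cos\frac{2\pi j}N,\sin\frac{2\pi j}N)$, and the periodic orbit lies in $\R^6$.

Table~\ref{tab:ring} lists the resulting orders. With one step size, $t\le N^2$ rounds of tracker communication enlarge the safe step size by a factor of order $t^{2/3}$. With two, the step size guaranteed by Theorem~\ref{thm:conv} grows in proportion to $t$.

\begin{table}[h]
\centering
\caption{Ring with $N$ agents. Entries hold up to absolute constants.}
\label{tab:ring}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
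 & $V=W^t$, $t\le N^2$ & $V=J$\\\hline
largest safe $\alpha L$ for $\gamma=1$ & $t^{2/3}/N^2$ & $N^{-2/3}$\\
$T(1)$ & $N^2(\kappa/t^{2/3}+1)$ & $\kappa N^{2/3}+N^2$\\
upper bound on $T(b)$ & $N^2(\kappa/t+1)$ & $\kappa+N^2$
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}
For one cluster with symmetric positive semidefinite decision weights and gaps $b\le a$, projected gradient-tracking with a single step size is safe up to the order $(a^2b)^{1/3}/L$. On networks with a shared slowest mode of constant modulus it is not safe beyond that order. A second step size removes the loss and needs no further communication. We have not determined the threshold for each individual network outside Assumption~\ref{as:mode}, nor for special constraint sets such as boxes.

\appendix
\subsection{Proof of Lemma~\ref{lem:basic}}
\begin{IEEEproof}
Since $\tilde\rr-\tilde\uu=\tilde\y$,
\begin{equation}\label{eq:polar}
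2\ip{\tilde\rr}{\tilde\uu}=\|\tilde\rr\|^2+\|\tilde\uu\|^2-Y .
\end{equation}
From $W\tilde\x=\tilde\p+\tilde\rr/\gamma$ we get
\[
\ip{W\tilde\x}{\tilde\rr}=\Gamma+\ip{\tilde\rr}{\tilde\uu}/\gamma+\ip{W\tilde\x}{\tilde\y}.
\]
Expand $X^+=\|W\tilde\x-\tilde\rr\|^2$ and use \eqref{eq:polar}, $\gamma\le1$ and $\Gamma\ge0$. This gives
\begin{align*}
X^+&\le\|W\tilde\x\|^2-2\ip{W\tilde\x}{\tilde\y}-R+Y/\gamma\\
&\le(1+b)\|W\tilde\x\|^2-R+(1/\gamma+1/b)Y .
\end{align*}
Now \eqref{eq:X} follows from $(1+b)(1-b)^2\le1-b$.

Let $B=I-W$. Then $0\preceq B\preceq I$, $B^2\succeq bB$ and $\tilde\dd=-B\x-\tilde\rr$. Hence
\[
E^+-E\le2\ip{B\x}{\tilde\dd}+\|\tilde\dd\|^2=\|\tilde\rr\|^2-\|B\x\|^2 .
\]
Since $\|\tilde\dd\|^2\le2\|B\x\|^2+2\|\tilde\rr\|^2$, the left side of \eqref{eq:E} is at most $5\|\tilde\rr\|^2-\|B\x\|^2$. The bounds $\|\tilde\rr\|^2\le2\|\tilde\uu\|^2+2Y$ and $\|B\x\|^2\ge bE$ give \eqref{eq:E}.

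Finally, $\|\tilde\y^+\|\le(1-a)\|\tilde\y\|+a\,(\|\dg\|/a)$, and convexity of the square gives \eqref{eq:Y}.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:key}}
\begin{IEEEproof}
We have $\bar p-z=\zeta/\lambda-\bar r/\gamma$. Taking $q=z$ in \eqref{eq:normal} and averaging over $i$ gives
\begin{equation}\label{eq:test1}
0\le\Gamma+\ip{\bar u}{\zeta/\lambda-\bar r/\gamma}.
\end{equation}
Taking $q=\hat x_i$ gives $\ip{\uu}{\rr}\le0$. With \eqref{eq:polar}, it follows that
\begin{equation}\label{eq:test2}
\ip{\bar u}{\bar r}\le-\ip{\tilde\uu}{\tilde\rr}\le\tfrac12\big(Y-\|\tilde\uu\|^2\big).
\end{equation}
Expand $|e|^2=\ip{u^\circ-\bar u}{\zeta-\bar r}$, and use \eqref{eq:test1}, \eqref{eq:test2} and $\lambda\le\gamma$:
\begin{align*}
\ip{u^\circ}{\bar r}+K+|e|^2&=\ip{\bar u}{\bar r-\zeta}\\
&\le\lambda\Gamma+(1-\lambda/\gamma)\ip{\bar u}{\bar r}\\
&\le\lambda R-\tfrac12\|\tilde\uu\|^2+\tfrac12Y .
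\end{align*}
Therefore
\begin{equation}\label{eq:key0}
\ip{u^\circ}{\bar r}\le-K-\tfrac12Z+\lambda R+\tfrac12Y,
\end{equation}
which is the claim if $\lambda=\Lambda$.

Otherwise $\lambda=\gamma<\Lambda$ and $\bar p-z=e/\gamma$. Since $u_i$ is normal at $p_i$ and $u^\circ$ is normal at $z$,
\[
0\le\ip{\uu-u^\circ}{\p-z}=\Gamma-|e|^2/\gamma .
\]
Thus $Z\le\lambda R$. Adding the nonnegative number $(\Lambda/\lambda-1)(\lambda R-Z/2)$ to the right side of \eqref{eq:key0} proves the claim.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:descent}}
\begin{IEEEproof}
\textbf{Part 1: Decrease of $\Phi$.}
Completing the square in \eqref{eq:G} gives
\[
G=\frac{|\bar y|^2}{2\lambda}-\frac\lambda2\,\mathrm{dist}^2\big(\bar x-\bar y/\lambda,\ \Omega\big).
\]
The function $\frac\lambda2\mathrm{dist}^2(\cdot,\Omega)$ is convex, and its gradient at $\bar x-\bar y/\lambda$ is $u^\circ$. In one iteration $\bar x$ changes by $-\bar r$ and $\bar y$ by $\bar\delta$. Since $\bar y+u^\circ=\zeta$, we obtain
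\[
G^+-G\le\ip{u^\circ}{\bar r}+\frac1\lambda\Big(\ip{\zeta}{\dg}+\frac12|\bar\delta|^2\Big).
\]
We have $\zeta=-\dd+(e+\tilde\dd)$, where $e$ and $\tilde\dd$ are orthogonal. By \eqref{eq:coco} and Young's inequality,
\[
\ip{\zeta}{\dg}\le-\frac{3}{4\ell}\|\dg\|^2+\ell\big(|e|^2+\|\tilde\dd\|^2\big).
\]
Moreover $\frac12|\bar\delta|^2\le\|\dg\|^2/(4\ell)$, since $\ell\le1/40$. Lemma~\ref{lem:key} now gives
\begin{align*}
G^+-G\le{}&-K-\frac{\|\dg\|^2}{2\ell\lambda}+\Lambda R+\frac Y2\\
&+\frac\ell\lambda\big(|e|^2+\|\tilde\dd\|^2-20Z\big).
\end{align*}
Add $2\Lambda$ times \eqref{eq:X}, $\ell/\lambda$ times \eqref{eq:E} and $a/(4\ell\lambda)$ times \eqref{eq:Y}. The terms $\|\tilde\dd\|^2$ cancel. Since $\lambda\le40\ell$,
\[
\frac\ell\lambda\big(|e|^2+10\|\tilde\uu\|^2-20Z\big)\le-\frac{10\ell}{\lambda}Z\le-\frac Z4 .
\]
By \eqref{eq:cond}, the positive coefficients of $Y$ add up to
\begin{align*}
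\frac12+\frac{10\ell}\lambda+\frac{80\ell}\gamma+\frac{80\ell}b
&\le\frac{110\ell^2+80\ell^2\lambda/b}{\ell\lambda}\\
&\le\frac{190}{1600}\,\frac{a^2}{\ell\lambda}\le\frac{a^2}{8\ell\lambda},
\end{align*}
while its negative coefficient is $-a^2/(4\ell\lambda)$. The remaining terms are exactly those of $-D$. This proves \eqref{eq:Phi}.

\textbf{Part 2: Change of $\Psi$.}
Taking $q=x^*$ in \eqref{eq:normal} gives
\[
0\le\Gamma+\ip{\bar r-\bar y}{\bar x-x^*-\bar r/\gamma}.
\]
With $\bar x^+=\bar x-\bar r$, $\gamma\le1$ and \eqref{eq:h}, it follows that
\[
\frac{|\bar x^+-x^*|^2-|\bar x-x^*|^2}2\le\Gamma-h-\frac{|\bar r|^2}{2\gamma}+\frac{\ip{\bar y}{\bar r}}\gamma .
\]
By convexity $f_i(x_i^+)-f_i(x_i)\le\ip{g_i^+}{d_i}$, so
\begin{align*}
h^+-h&\le\ip{\g^+}{\dd}-\ip{\g^+}{\tilde\x+\tilde\dd}+\ip{\g}{\tilde\x}\\
&=-\ip{\bar y}{\bar r}-\ip{\dg}{\bar r+\tilde\x}.
\end{align*}
The terms $\ip{\bar y}{\bar r}$ cancel in $\Psi^+-\Psi$. Using \eqref{eq:h} and $\|\dg\||\bar r|\le\|\dg\|^2+|\bar r|^2/4$, we obtain
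\[
\Psi^+-\Psi+\hat F+\frac{|\bar r|^2}{4\gamma}\le\Gamma+\frac{\ell X}2+\frac{\|\dg\|^2+\|\dg\|\sqrt X}\gamma .
\]
It remains to bound $\theta$ times the right side by $D$. We have $\theta\Gamma\le\Lambda R$, $\theta\ell X\le\ell bX$ and $\theta/\gamma\le1\le1/(8\ell\lambda)$. Also $\theta/\gamma\le\sqrt{b/\lambda}$, so
\[
\frac\theta\gamma\|\dg\|\sqrt X\le\frac{\|\dg\|^2}{8\ell\lambda}+2\ell bX .
\]
The total is at most $\Lambda R+\|\dg\|^2/(4\ell\lambda)+3\ell bX\le D$, which proves \eqref{eq:Psi}.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:cycle}}
\begin{IEEEproof}
By rescaling the costs we may take $\alpha=1$. We identify $\R^{2m+2}$ with $\C\times\C^m$, with the inner product $\re(v^Hv')$, where $H$ denotes the conjugate transpose.

\textbf{Part 1: The orbit.}
Since $\varepsilon\ge320s\ge320b$, both $320a^2b$ and $320\varepsilon^2b$ are at most $\varepsilon^3$. Hence
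\begin{equation}\label{eq:eps}
\varepsilon^3\ge80(a+\varepsilon)^2b .
\end{equation}
Choose an integer $M\ge2$ such that $\xi=\exp(2\pi\mathrm i/M)$ and $w=|\xi-1|=2\sin(\pi/M)$ satisfy
\begin{equation}\label{eq:w}
\frac{a\varepsilon^2}{20(a+\varepsilon)^2}\le w\le\frac{a\varepsilon^2}{10(a+\varepsilon)^2}.
\end{equation}
This is possible because $2\sin(\pi/M)$ decreases from $2$ to $0$ and loses at most a factor of two per step. Note that $w\le a/10$. Put $P=\varepsilon/w-\varepsilon$. By \eqref{eq:w} and $(a+\varepsilon)^2\ge4a\varepsilon$,
\begin{equation}\label{eq:P}
36\le P\le20(a+\varepsilon)^2/(a\varepsilon).
\end{equation}
Let $A=\sqrt{P-1}$, and define the complex numbers
\begin{align*}
Q&=2\varepsilon+b+(\xi-1)\varepsilon/w,&Y_1&=(\xi-1)Q/a,\\
G_1&=Q+Y_1,&G_0&=\varepsilon-G_1 .
\end{align*}
With $\mathsf x_i=(A,\phi_i)$ and $\mathsf g_i=(G_0/A,\,G_1\phi_i)$, the proposed orbit is
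\[
x_i(k)=\xi^k\mathsf x_i,\qquad y_i(k)=\xi^k(G_0/A,\,Y_1\phi_i).
\]
Let $\Omega$ be the convex hull of the finitely many points $x_i(k)$. It contains their barycenter $0$.

\textbf{Part 2: The costs.}
We have $|\mathsf x_i|^2=P$ and $\mathsf g_i^H\mathsf x_i=\varepsilon$. So the Hermitian matrix
\[
H_i=\frac{\mathsf g_i\mathsf g_i^H}{\varepsilon}+\varepsilon\Big(I-\frac{\mathsf x_i\mathsf x_i^H}{P}\Big),
\]
which is a BFGS update of $\varepsilon I$, satisfies $H_i\mathsf x_i=\mathsf g_i$. Define
\[
f_i(x)=\tfrac12x^HH_ix-\re\big((0,Q\phi_i)^Hx\big).
\]
Then $\nabla f_i(x_i(k))=\xi^k\mathsf g_i-(0,Q\phi_i)$, which equals $y_i(0)$ at $k=0$. The first component of \eqref{alg:y} holds because $V$ is stochastic. By Assumption~\ref{as:mode}, the second component reads $(\xi-1+a)Y_1=(\xi-1)G_1$, which is the definition of $Y_1$.

Next, $|Q|\le3\varepsilon+b\le3.01\varepsilon$ and $|G_1|\le1.1|Q|\le3.32\varepsilon$. Thus $|G_0|\le4.32\varepsilon$, and $A^2\ge35$ gives $|\mathsf g_i|^2\le12\varepsilon^2$. The complex plane spanned by $(1,0)$ and $(0,\phi_i)$ contains $\mathsf x_i$ and $\mathsf g_i$. On its orthogonal complement, $H_i=\varepsilon I$. Choose an orthonormal basis of the plane that starts with $\mathsf x_i/\sqrt P$. Then $\mathsf g_i$ has coordinates $(\varepsilon/\sqrt P,c)$ for some $c\in\C$, and $H_i$ has the matrix
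\[
\begin{pmatrix}\varepsilon/P&c^H/\sqrt P\\c/\sqrt P&|c|^2/\varepsilon+\varepsilon\end{pmatrix}.
\]
Its determinant is $\varepsilon^2/P$ and its trace is $|\mathsf g_i|^2/\varepsilon+\varepsilon\le13\varepsilon$. Hence all eigenvalues of $H_i$ lie in $[\varepsilon/(13P),13\varepsilon]$, and \eqref{eq:P} gives \eqref{eq:hess}. The linear terms of the $f_i$ sum to zero, so $x^*=0$, whereas $|x_i(k)|=\sqrt P$ for all $i$ and $k$.

\textbf{Part 3: The projection.}
It remains to show that
\[
u_i(k)=\hat x_i(k)-y_i(k)-x_i(k+1)
\]
is normal to $\Omega$ at $x_i(k+1)$. By Assumption~\ref{as:mode}, $u_i(k)=\xi^{k+1}(U_0/A,\,U_1\phi_i)$, where
\[
\xi U_0=(1-\xi)A^2-G_0,\qquad\xi U_1=1-b-\xi-Y_1 .
\]
Adding these equations and using $\varepsilon/w=P+\varepsilon$ gives
\[
\xi(U_0+U_1)=(1-\xi)P-b-\varepsilon+Q=\xi\varepsilon .
\]
Thus $U_0+U_1=\varepsilon$. Since $(1-\xi^{-1})(\xi-1)=-w^2$, we also have
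\begin{gather*}
U_1=\tau-b-\beta(1-\xi^{-1}),\\
\tau=\frac{w\varepsilon}a,\qquad\beta=1-b+\frac{2\varepsilon+b}{a}\le\frac{2(a+\varepsilon)}a .
\end{gather*}
Here $\re(1-\xi^{-1})=w^2/2$. By \eqref{eq:eps} and \eqref{eq:w}, $b\le\tau/4$ and $0\le\beta w^2/2\le\tau/10$. Therefore $\tau/2\le\re U_1\le\tau$. Using \eqref{eq:w} again,
\begin{equation}\label{eq:U}
|U_1|^2\le\tau^2+\beta^2w^2\le\frac{5w^2(a+\varepsilon)^2}{a^2}\le\frac{\varepsilon\tau}2\le\varepsilon\re U_1 .
\end{equation}

The inner product of $u_i(k)$ with $x_i(k+1)$ equals $\varepsilon$. Its inner product with any point $x_j(k')$ of the orbit is at most
\[
|U_0+U_1\phi_i^T\phi_j|=|\varepsilon-c_{ij}U_1|,\qquad c_{ij}=1-\phi_i^T\phi_j\in[0,2].
\]
By \eqref{eq:U},
\[
|\varepsilon-c_{ij}U_1|^2\le\varepsilon^2-c_{ij}(2-c_{ij})|U_1|^2\le\varepsilon^2 .
\]
So $x_i(k+1)$ maximizes the inner product with $u_i(k)$ over $\Omega$. This means that $x_i(k+1)=\proj{\hat x_i(k)-y_i(k)}$, and the orbit is a run of \eqref{alg}.
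\end{IEEEproof}

\begin{thebibliography}{18}
\bibitem{Qu2018}
G.~Qu and N.~Li, ``Harnessing smoothness to accelerate distributed optimization,'' \emph{IEEE Transactions on Control of Network Systems}, vol.~5, no.~3, pp. 1245--1260, 2018.

\bibitem{Pu2021}
S.~Pu, W.~Shi, J.~Xu, and A.~Nedi\'c, ``Push-pull gradient methods for distributed optimization in networks,'' \emph{IEEE Transactions on Automatic Control}, vol.~66, no.~1, pp. 1--16, 2021.

\bibitem{Zimmermann2022}
J.~Zimmermann, T.~Tatarenko, V.~Willert, and J.~Adamy, ``Projected gradient-tracking in multi-cluster games and its application to power management,'' arXiv:2202.12124, 2022.

\bibitem{Dong2020}
Z.~Dong, S.~Mao, W.~Du, and Y.~Tang, ``Distributed constrained optimization with linear convergence rate,'' in \emph{IEEE International Conference on Control and Automation}, 2020, pp. 937--942.

\bibitem{Koloskova2021}
A.~Koloskova, T.~Lin, and S.~U. Stich, ``An improved analysis of gradient tracking for decentralized machine learning,'' in \emph{Advances in Neural Information Processing Systems}, 2021, arXiv:2202.03836.

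\bibitem{Tian2026}
Q.~Tian, L.~Chai, and J.~Xu, ``Exact worst-case convergence rates of distributed gradient tracking methods,'' arXiv:2607.23601, 2026.

\bibitem{Alghunaim2026}
S.~A. Alghunaim, H.~Cai, and A.~H. Sayed, ``On the spectral dependence of decentralized stochastic gradient tracking,'' arXiv:2611.07958, 2026.

\bibitem{Berahas2023}
A.~S. Berahas, R.~Bollapragada, and S.~Gupta, ``Balancing communication and computation in gradient tracking algorithms for decentralized optimization,'' arXiv:2303.14289, 2023.

\bibitem{DiLorenzo2016}
P.~Di~Lorenzo and G.~Scutari, ``NEXT: In-network nonconvex optimization,'' \emph{IEEE Transactions on Signal and Information Processing over Networks}, vol.~2, no.~2, 2016.

\bibitem{Sun2022}
Y.~Sun, G.~Scutari, and A.~Daneshmand, ``Distributed optimization based on gradient tracking revisited: Enhancing convergence rate via surrogation,'' \emph{SIAM Journal on Optimization}, vol.~32, no.~2, 2022.

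\bibitem{Akgun2024}
O.~E. Akg\"un, A.~K. Day{\i}, S.~Gil, and A.~Nedi\'c, ``Projected push-pull for distributed constrained optimization over time-varying directed graphs,'' in \emph{American Control Conference}, 2024.

\bibitem{Nguyen2024}
D.~T.~A. Nguyen, M.~Bianchi, F.~D\"orfler, D.~T. Nguyen, and A.~Nedi\'c, ``Constrained multi-cluster game: Distributed Nash equilibrium seeking over directed graphs,'' arXiv preprint, 2024.

\bibitem{Alghunaim2021}
S.~A. Alghunaim, E.~K. Ryu, K.~Yuan, and A.~H. Sayed, ``Decentralized proximal gradient algorithms with linear convergence rates,'' \emph{IEEE Transactions on Automatic Control}, vol.~66, no.~6, 2021, arXiv:1909.06479.

\bibitem{Xu2021}
J.~Xu, Y.~Tian, Y.~Sun, and G.~Scutari, ``Distributed algorithms for composite optimization: Unified framework and convergence analysis,'' \emph{IEEE Transactions on Signal Processing}, vol.~69, 2021.

\bibitem{Fukushima1992}
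M.~Fukushima, ``Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems,'' \emph{Mathematical Programming}, vol.~53, pp. 99--110, 1992.

\bibitem{Goujaud2023a}
B.~Goujaud, A.~Dieuleveut, and A.~Taylor, ``Counter-examples in first-order optimization: A constructive approach,'' arXiv:2303.10503, 2023.

\bibitem{Goujaud2023b}
B.~Goujaud, A.~Taylor, and A.~Dieuleveut, ``Provable non-accelerations of the heavy-ball method,'' arXiv:2307.11291, 2023.

\bibitem{Nesterov2004}
Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\end{thebibliography}

\end{document}
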